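\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MoM}{\mathrm{MoM}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\theenumi}{\roman{enumi}}

\title{Support Recovery Below the Root-$n$ Barrier for Sparse Covariance\\
Matrices with Log Concave Independent Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thresholding recovers the support of a sparse $d\times d$ covariance matrix from $n$ observations once the non-zero entries exceed a multiple of $\sqrt{\log d/n}$. Kashlak and Kong asserted that entries of order nearly $1/n$ suffice for strongly log concave data. This is impossible for Gaussian data. We determine when it is possible in the model $X=\mu+\Sigma^{1/2}Z$, where $Z$ has independent log concave components. For every such component density $f$, the recovery threshold for matrices with $k$ non-zero entries per row is of order
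$$\delta_*=k^{-1/2}\,\omega_f(k\log d/n),$$
where $\omega_f$ is an explicit modulus of the hazard rate of $f$. The threshold ranges from $\sqrt{\log d/n}$ down to $\sqrt{k}\log d/n$, and the latter rate occurs exactly when $f$ has a jump. A single polynomial time estimator attains it, with no false positives and no knowledge of $f$. The upper bound assumes $d\ge\log_2n$, $k\log d\le n$, known $k$, and a known $\ell^1$ bound on $\Sigma$ and its resolvents. It also needs the weak entries of each row to have a small sum, which is automatic when $k^2\log d\ll n$. The lower bound holds even when $f$ is known, and it matches for large $d$ when $2\le k\le d^{1-a}$ for a fixed $a>0$ and $k\delta_*$ is small.
\end{abstract}

\section{Introduction}

Deciding which pairs of variables are correlated is often the purpose of estimating a large covariance matrix. The standard tool is to threshold the empirical covariance matrix \cite{BL,EK,RLZ,CL}, and penalized likelihood is a common alternative \cite{LF}. With $n$ observations in $\mathbb R^d$, the guarantees for these methods require the non-zero entries to be of size at least $\sqrt{\log d/n}$. This order is optimal in the worst case over sub-Gaussian distributions, the worst case being Gaussian.

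Kashlak and Kong \cite{KK} argue that support recovery should be the main criterion for sparse covariance estimators, and they study it for log concave data. Their Theorem 3 and the remark following it assert that, for strongly log concave measures, the non-zero entries may decay like $n^{-1+\epsilon}$. The assertion cannot hold as stated, because no test distinguishes a Gaussian correlation of size $o(n^{-1/2})$ from zero. Nevertheless, it raises a question that worst case theory does not address. \emph{For a given log concave distribution, how small can a covariance be and still be found among $d^2$ candidates, and must the distribution be known in order to find it?}

We answer both questions, up to constants, for the independent component model $X=\mu+\Sigma^{1/2}Z$ and the class of sparse matrices in Definition~\ref{def:class}. The answer depends on the component density through one function. For uniform, exponential or truncated Gaussian components the threshold is $\sqrt k\log d/n$, where $k$ is the row sparsity. Thus the rate anticipated in \cite{KK} is attainable for some strongly log concave measures, although not by thresholding the empirical covariance matrix. Every exponent of $n$ between $-1$ and $-1/2$ occurs for some density.

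Section~\ref{sec:proc} describes the estimator. Section~\ref{sec:main} states its guarantees and a converse that applies at any false positive rate. Section~\ref{sec:ex} evaluates the threshold for specific measures. The proofs are in Appendix~\ref{app:proofs}, and the standard results that they use are collected in Appendix~\ref{app:facts}.

\subsection{Notation and Definitions}

We observe $n$ independent copies of
\begin{equation}\label{eq:model}
X=\mu+\Sigma^{1/2}Z\in\mathbb R^d .
\end{equation}
Here $\Sigma^{1/2}$ is the symmetric positive definite square root of $\Sigma=(\sigma_{ij})$. The coordinates of $Z$ are independent and have log concave densities $f_1,\dots,f_d$ with mean zero and variance one. We write $R$ for the correlation matrix of $X$ and set $L=\log d$.

The Frobenius and operator norms are denoted $\|\cdot\|_2$ and $\|\cdot\|_\infty$. We write $|B|_p$ for the largest $\ell^p$ norm of a row or column of $B$, so that $|B|_\infty$ is the largest absolute entry. Schur's test gives $\|B\|_\infty\le|B|_1$ and
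\begin{equation}\label{eq:ideal}
|B'BB''|_p\le|B'|_1\,|B|_p\,|B''|_1,\qquad p\in\{1,2,\infty\}.
\end{equation}
The commutator is $[D,B]=DB-BD$. Soft thresholding, $s_\lambda(z)=\sign(z)(|z|-\lambda)_+$, acts on matrices entrywise. A \emph{standard Laplace} variable has density $e^{-|x|}/2$.

As in \cite{KK}, the false positive rate of a selection of pairs is the number of selected pairs with $\sigma_{ij}=0$ divided by $d(d-1)/2$. The true positive rate is the fraction of pairs with $\sigma_{ij}\ne0$ that are selected.

\begin{definition}[Hazard modulus]
For a log concave density $f$ with distribution function $F$, and for $0<\tau<1$ and $h>0$, let
$$J_f(\tau)=f(F^{-1}(\tau)),\qquad r_f(\tau)=\frac{J_f(\tau)}{\min\{\tau,1-\tau\}},\qquad
\Psi_f(h)=\int_0^1\min\{1,h\,r_f(\tau)\}^2\,d\tau .$$
In model \eqref{eq:model}, put $\Psi=\min_i\Psi_{f_i}$ and $\omega(x)=\inf\{h>0:\Psi(h)\ge x\}$ for $0<x\le1$. We write $\omega_f$ when all $f_i$ equal $f$. For $kL\le n$, define
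$$\delta_*=k^{-1/2}\,\omega(kL/n).$$
\end{definition}

The function $r_f$ is the hazard rate of the nearer tail. One can think of $\Psi_f(h)$ as the information that one observation carries about a shift of size $h$.

\begin{definition}[Sparsity class]\label{def:class}
Fix $M\ge2$, and let $\eta=\eta(M)\in(0,1/M)$ be the small constant chosen in the proof of Theorem~\ref{thm:upper}. The class $\mathcal U(k,\delta)$ consists of the positive definite matrices with at most $k$ non-zero entries per row, whose non-zero off-diagonal entries have magnitude at least $\delta\ge0$, and which satisfy
\begin{gather}
|\Sigma|_1\le M,\qquad \sup_{t\ge0}\,|(\Sigma+tI)^{-1}|_1\le M,\tag{A1}\\
\max_i\sum_j\min\{|\sigma_{ij}|,\sqrt{L/n}\}\le\eta .\tag{A2}
\end{gather}
\end{definition}

Condition (A1) holds whenever $|\Sigma|_1\le M$ and $\sigma_{ii}-\sum_{j\ne i}|\sigma_{ij}|\ge1/M$ for all $i$. This covers the tri-diagonal matrices simulated in \cite{KK}. For suitable $M$, it also covers well conditioned matrices that are block diagonal with bounded blocks after some permutation. Condition (A2) holds whenever $k^2L\le\eta^2n$. It also holds for arbitrary $k$ if $\sqrt{L/n}$ and the absolute off-diagonal row sums are at most $\eta/2$.

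Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $M$. In particular, they do not depend on the densities.

\subsection{Main contributions and connections to past work}

Theorem~\ref{thm:upper} shows that one estimator finds all entries larger than $C\delta_*$, without false positives, for matrices in $\mathcal U(k,0)$. It is given $k$ and $M$ but not the mean, the variances or the densities. Theorem~\ref{thm:lower} bounds the true positive rate of every procedure in terms of its false positive rate and $\Psi$. Under the conditions of Corollary~\ref{cor:sharp}, the two results match separately for each log concave density. They then also give the minimax rate for $R$ in the entrywise and Frobenius norms.

To our knowledge, these are the first valid guarantees for sparse covariance support recovery below the order $n^{-1/2}$. They also improve on the usual operator norm rate. Cai and Zhou \cite{CZ} showed that $k\sqrt{L/n}$ is minimax over sub-Gaussian distributions, under growth conditions on $k$ and $d$. If every component density has a jump, our estimator of $R$ has error $O(k^{3/2}L/n)$.

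It is classical that singularities of a density permit rates faster than $n^{-1/2}$ \cite{IH}. Adaptation to such rates has been studied for a location parameter on the line \cite{KXZ,CV}. Regression with uniform noise, including the sparse case, is treated in \cite{YN}. In independent component analysis, \cite{CB} obtains efficient root-$n$ estimators and \cite{SY} proves consistency of log concave maximum likelihood, both in fixed dimension. Sparse mixing matrices are recovered from second moments in \cite{AR}. The dependence on $k$ in $\delta_*$ has no counterpart in the location problem. The $k$ uncertain entries of a row blur the edge of the component density, and each entry must be estimated through that blur.

Several of our ingredients have precedents. Estimating equations that pair a score of one component with another component are standard \cite{AC,CB}. Smoothing a density in order to obtain a usable score goes back to Stone \cite{ST}, and it was used for finite samples in \cite{GLPV}. The function $J_f$ is central to the monotone score estimation of \cite{FKXS}. Bounding mutual information through a single reference measure is a familiar device \cite{YB}. The new steps are a refinement scheme whose smoothing scale shrinks with the error, a symmetry constraint that removes the effect of the unknown variances, and a convex order bound on the information in a sparse mixture.

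\section{Sparse Estimation Procedure}\label{sec:proc}

The procedure begins with an ordinary threshold estimator $S$. It whitens fresh data with $S^{-1/2}$, so that each coordinate is one component plus a small contamination from the others. Extreme values of that coordinate reveal the contamination, which is used to correct $S$. A better $S$ exposes a sharper edge, and the step is repeated.

Let $\ell=\lceil C\log d\rceil$ for a large universal constant $C$. We write $\MoM$ for the median of the means of $\ell$ groups of equal size. The tuning constants $C_0,C_1,\theta,K,K_1$ depend only on $M$ and are fixed, in this order, in Appendix~\ref{app:proofs}.

\subsection{Scores from spacings}\label{sec:score}

Take real observations $V_{(1)}<\dots<V_{(m)}$ with $m\ge16\ell$. Put
$$\tau_j=4^j\ell/m,\qquad q_j^-=V_{(4^j\ell)},\qquad q_j^+=V_{(m+1-4^j\ell)},\qquad a_j^\pm=|q_{j+1}^\pm-q_j^\pm|^{-1}.$$
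Summing over all $j\ge0$ with $\tau_{j+1}\le1/4$, define
$$\psi(v)=\sum_j\Big(a_j^+\mathbf 1\{v>q_j^+\}-a_j^-\mathbf 1\{v\le q_j^-\}\Big),\qquad
\hat I=\sum_j\tau_j\big((a_j^-)^2+(a_j^+)^2\big).$$
The non-decreasing step function $\psi$ serves as a score, and $\hat I$ as its Fisher information.

\subsection{Refining a threshold estimator}\label{sec:refine}

Arrange half of the sample in pairs $(X,X')$. With $\eps_0=C_0\sqrt{L/n}$, set
$$(S_0)_{ij}=s_{\eps_0/2}\big(\MoM\{(X_i-X_i')(X_j-X_j')/2\}\big).$$
A \emph{refinement step} takes a matrix $S$, an error bound $\eps$ and $3m$ fresh observations, and proceeds as follows.
\begin{enumerate}
\item Let $h=K\sqrt k\,\eps$. For each observation, form $U=S^{-1/2}X$ and $V_i=U_i+h\xi_i$, where the $\xi_i$ are independent standard Laplace variables.
\item Use the first $m$ values of $V_i$ to compute $(\psi_i,\hat I_i)$ as in Section~\ref{sec:score}. If $\min_i\hat I_i<KL/(m\eps^2)$, stop and return $(S,\eps)$.
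\item Arrange the other observations in $m$ pairs, with primes denoting the second member. Set $W_{ii}=0$ and, for $i\ne j$,
$$W_{ij}=\frac{h\,\MoM\{\psi_i(V_i)(U_j-U_j')\}}{\MoM\{\psi_i(V_i)\,\sign\,\xi_i\}}.$$
Let $B=S^{1/2}\big(I+s_{\theta\eps}(W)\big)$.
\item By linear programming, find a diagonal $\Lambda$ that minimizes $|B\Lambda-\Lambda B^T|_\infty$ subject to
$$|B_{ii}\Lambda_{ii}-(S_0^{1/2})_{ii}|\le C_1\eps_0\quad\text{for all }i.$$
\item Return $\big(s_{\eps/4}(\Lambda B^TB\Lambda),\ \eps/2\big)$.
\end{enumerate}
If an operation is undefined, the step returns its input. This does not happen on the event used in our proofs.

Let $T$ be the largest non-negative integer with $2^{-T}n\ge K_1kL$, and let $T=0$ if there is none. Starting from $(S_0,\eps_0)$, run $T$ refinement steps with $m_t=\lfloor2^{t-T}n/12\rfloor$, $t=1,\dots,T$. These use at most $n/2$ observations. Denote the result by $(\hat S,\hat\eps)$, and let $\hat R$ be $\hat S$ normalized to have unit diagonal.

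\begin{remark}[Unknown variances]
Our estimates of the variances are accurate only to order $\sqrt{L/n}$, which can be much larger than $\delta_*$. Step iii therefore estimates $\Sigma^{1/2}D$ for an unknown diagonal matrix $D$. Step iv uses the symmetry of $\Sigma^{1/2}$ to force $D$ nearly to commute with $\Sigma$. This is enough, because $D\Sigma D$ has the same support and the same correlation matrix as $\Sigma$.
\end{remark}

\section{Support Recovery and False Positive Rates}\label{sec:main}

We first record how the modulus scales.

\begin{lemma}\label{lem:mod}
For $h>0$ and $a\ge1$, we have $\min\{1,h^2/3\}\le\Psi(h)\le4h$ and $\Psi(ah)\le a^2\Psi(h)$. If $ah\le2$, then also $\Psi(ah)\ge a\Psi(h)/16$. Consequently,
$$x/4\le\omega(x)\le\sqrt{3x},\qquad\text{and}\qquad\omega(ax)\le16a\,\omega(x)\ \text{ if }ax\le1.$$
In particular, $\sqrt kL/(4n)\le\delta_*\le\sqrt{3L/n}$.
\end{lemma}

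\begin{theorem}\label{thm:upper}
In model \eqref{eq:model}, let $d\ge\max\{2,\log_2n\}$, $kL\le n$ and $\Sigma\in\mathcal U(k,0)$. With probability at least $1-d^{-2}$, we have $\hat\eps\le C\delta_*$ and the following hold.
\begin{enumerate}
\item $\hat S_{ij}=0$ whenever $\sigma_{ij}=0$.
\item $\sign\,\hat S_{ij}=\sign\,\sigma_{ij}$ whenever $|\sigma_{ij}|>4\hat\eps$.
\item $|\hat R-R|_\infty\le C\hat\eps$. Hence $\|\hat R-R\|_2\le C\sqrt{dk}\,\delta_*$ and $\|\hat R-R\|_\infty\le Ck\delta_*$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:mod}, these bounds are never of larger order than the usual ones for thresholding. The number $\hat\eps$ is computed from the data, so the procedure also reports the resolution that it has reached.
\end{remark}

The converse is phrased as in \cite{KK}: fix the false positive rate, and ask how large the true positive rate can be.

\begin{theorem}\label{thm:lower}
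In model \eqref{eq:model}, let $\mu=0$ and let all components have the same known log concave density $f$. Let $2\le k\le d/2$ and $0<k\delta\le1/2$. There is a finite family $\mathcal F$ of matrices $I+\delta G$, with $G$ the adjacency matrix of a graph of maximum degree $k-1$, that has the following property. If a possibly randomized procedure has expected false positive rate at most $\rho$ on all of $\mathcal F$, then for some $\Sigma\in\mathcal F$ its expected true positive rate $\pi$ satisfies
$$\pi\,\log\frac1{\rho+k/d}\le C\left(1+\frac nk\,\Psi_f(\sqrt k\,\delta)\right),$$
where $C$ is a universal constant.
\end{theorem}

\begin{corollary}[The sharp threshold]\label{cor:sharp}
Fix $a\in(0,1)$. There are constants $c,C,d_0$, depending only on $a$ and $M$, such that the following holds for every common log concave component density $f$. Suppose that $d\ge\max\{d_0,\log_2n\}$, $2\le k\le d^{1-a}$, $kL\le n$ and $k\delta_*\le c$.
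\begin{enumerate}
\item If $\delta\ge C\delta_*$, then for every $\Sigma\in\mathcal U(k,\delta)$, the estimator $\hat S$ has exactly the support of $\Sigma$ with probability at least $1-d^{-2}$.
\item If $\delta\le c\delta_*$, then every procedure, even one that knows $f$, fails to recover the support with probability at least $1/2$ for some $\Sigma\in\mathcal U(k,\delta)$.
\item For every estimator $\tilde R$, each of the events
$$|\tilde R-R|_\infty\ge c\delta_*\qquad\text{and}\qquad\|\tilde R-R\|_2\ge c\sqrt{dk}\,\delta_*$$
has probability at least $1/2$ for some $\Sigma\in\mathcal U(k,0)$.
\end{enumerate}
\end{corollary}

\begin{remark}
The condition $k\delta_*\le c$ holds for every $f$ once $n\ge Ck^2L$. For a density with a jump, it holds once $n\ge C_fk^{3/2}L$. We do not prove that the operator norm bound $k\delta_*$ is optimal, and we do not treat matrices that violate (A1). The constants have not been optimized for numerical use.
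\end{remark}

\section{Log Concave Measures}\label{sec:ex}

Suppose that $f$ behaves like the distance to an endpoint of its support raised to a power $b\ge0$. Then $r_f(\tau)\asymp\tau^{-1/(1+b)}$ at that end. Integrating gives the following orders for $h\le1$, with constants that depend on $f$.

\begin{center}
\begin{tabular}{lll}
\hline
Standardized component density & $\Psi_f(h)$ & $\delta_*$\\
\hline
Gaussian, Laplace, logistic & $h^2$ & $\sqrt{L/n}$\\
Triangular, Gamma with shape $2$ & $h^2\log(e/h)$ & $\sqrt{L/n}\,\big/\sqrt{\log(en/(kL))}$\\
Gamma with shape $1+b$, $0<b<1$ & $h^{1+b}$ & $k^{-1/2}(kL/n)^{1/(1+b)}$\\
Uniform, exponential, truncated Gaussian & $h$ & $\sqrt k\,L/n$\\
\hline
\end{tabular}
\end{center}

The last row can be characterized. On each half of $(0,1)$, rescale the distance to the endpoint by $h$. Since $J_f\le1$, dominated convergence gives
$$\lim_{h\to0}\Psi_f(h)/h=2\{J_f(0+)+J_f(1-)\}.$$
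The right side is twice the sum of the jumps of $f$. Hence, for fixed $f$ and $kL/n\to0$, the order of $\delta_*$ is $\sqrt kL/n$ if and only if $f$ is discontinuous. Similarly, if $k$ and $L$ are $n^{o(1)}$, then $\delta_*=n^{-1+o(1)}$ if and only if $\Psi_f(h)=h^{1+o(1)}$ as $h\to0$.

\begin{remark}[Thresholding does not see the gain]
Let $\Sigma=I+\delta(e_1e_2^T+e_2e_1^T)$ with $\delta=o(n^{-1/2})$. For any fixed $f$, the empirical covariances $\sqrt n\,\hat\sigma_{12}$ and $\sqrt n\,\hat\sigma_{13}$ converge to independent standard Gaussians. The zero entry thus outranks the non-zero entry with probability tending to $1/2$, and no common threshold recovers the support reliably.
\end{remark}

\begin{remark}[Log concavity alone is not enough]
Let $f$ be a standardized Gaussian density truncated to a symmetric interval. For small $t$, the law proportional to $e^{tx_1x_2}\prod_if(x_i)$ is strongly log concave. Its only non-zero off-diagonal covariance is $\sigma_{12}=t+O(t^2)$, and its Kullback--Leibler divergence from the product law is $O(t^2)$. So the root-$n$ barrier returns if the structure \eqref{eq:model} is dropped, even when the density has jumps.
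\end{remark}

\appendix
\section{Proofs}\label{app:proofs}

The labels (F1)--(F6) refer to Appendix~\ref{app:facts}.

\subsection{Hazard rates and spacings}

For a log concave density $g$, the function $J_g$ is concave and positive. So $J_g(u)/u$ is non-increasing and $J_g(u)/(1-u)$ is non-decreasing. Therefore
\begin{equation}\label{eq:double}
J_g(u)\le2J_g(u')\quad\text{and}\quad r_g(u')\le r_g(u)\le2\frac{u'}{u}\,r_g(u')\qquad\text{for }0<u\le u'\le\tfrac12 .
\end{equation}
The mirror image statements hold on $[1/2,1)$. We will usually treat only the lower half.

\begin{proof}[Proof of Lemma~\ref{lem:mod}]
It suffices to prove the bounds on $\Psi$ for a single density $f$. By (F2) and concavity, $3^{-1/2}\le r_f(\tau)\le1/\min\{\tau,1-\tau\}$. Together with $\int_0^\infty\min\{1,z/u\}^2du=2z$, this gives the first pair of bounds. The bound $\Psi(ah)\le a^2\Psi(h)$ is immediate.

Now let $ah\le2$ and $u_*=\sup\{u\le1/2:ah\,r_f(u)\ge1\}$, with $u_*=0$ if the set is empty. On $(u_*,1/2]$, the integrand of $\Psi_f(ah)$ is $a^2$ times that of $\Psi_f(h)$. The interval $(0,u_*)$ contributes $u_*$ to $\Psi_f(ah)$.

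If $0<u_*<1/2$, then $J_f(u_*)=u_*/(ah)$. If $u_*=1/2$, then $J_f(u_*)\le1\le4u_*/(ah)$. In both cases \eqref{eq:double} gives $h\,r_f(u)\le8u_*/(au)$ on $(0,u_*)$. This interval therefore contributes at most $16u_*/a$ to $\Psi_f(h)$, which proves $\Psi_f(ah)\ge a\Psi_f(h)/16$.

The function $\Psi$ is continuous, so $\Psi(\omega(x))=x$, and the two-sided bound on $\omega$ follows. If $16a\,\omega(x)\le2$, then $\Psi(16a\,\omega(x))\ge ax$. Otherwise $\omega(ax)\le\sqrt3<16a\,\omega(x)$.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $Y$ and $Y'$ be independent, with log concave densities $f$ and $f'$, and let $g$ be the density of $Y+Y'$. Then $r_g\le\min\{r_f,r_{f'}\}$. If $Y'$ has mean zero and standard deviation at most $h$, then $r_g\ge c\min\{r_f,1/h\}$ for a universal $c>0$.
\end{lemma}

\begin{proof}
Let $F$ and $G$ be the distribution functions of $f$ and $g$. Extend $J_f$ by zero at $0$ and $1$, which preserves concavity. Jensen's inequality gives $g(x)=\E J_f(F(x-Y'))\le J_f(G(x))$. Hence $r_g\le r_f$, and symmetrically $r_g\le r_{f'}$.

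For the second claim, fix $\tau\le1/2$ and let $b=\min\{r_f(\tau),c_1/h\}$. By (F3), we may choose a universal $c_1\le1$ so that $\E e^{-bY'}\le2$. The concave function $\log F(y)-by$ has non-negative slope at $F^{-1}(\tau)$ and tends to $-\infty$ as $y\to\infty$. It therefore has a maximizer $x_0\ge F^{-1}(\tau)$. With $u=F(x_0)\ge\tau$, we get $F(y)\le ue^{b(y-x_0)}$ for all $y$, and so
$$G(y)\le2ue^{b(y-x_0)}.$$
Chebyshev's inequality also gives $G(x_0+2h)\ge3u/4$. Thus $G^{-1}(3u/4)-G^{-1}(u/4)\le2h+(\log8)/b$. By concavity of $\log G$, its slope at $G^{-1}(u/4)$ satisfies
$$r_g(u/4)\ge\frac{\log3}{2h+(\log8)/b}\ge\frac b4 .$$
Finally, \eqref{eq:double} gives $8r_g(\tau)\ge r_g(\tau/4)\ge r_g(u/4)$.
\end{proof}

\begin{lemma}\label{lem:score}
Compute $(\psi,\hat I)$ from $m\ge16\ell$ independent draws from a log concave density $g$. Let $V$ be a fresh draw, and let $\beta=\int g\,d\psi$. With probability at least $1-d^{-6}$, and with universal constants,
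$$\beta\asymp\hat I,\qquad\E\psi(V)^2\le C\hat I,\qquad\sup\psi^2\le C\hat I\,\frac m\ell,\qquad\hat I\ge c\int_{\ell/m}^{1-\ell/m}r_g^2 ,$$
where the expectation is over $V$ only.
\end{lemma}

\begin{proof}
By binomial Chernoff bounds, $G(q_j^-)\in[2\tau_j/3,3\tau_j/2]$ for all the order statistics used, except with probability $\sum_j2e^{-c4^j\ell}$. The same holds for $1-G(q_j^+)$. The choice of $\ell$ makes the total failure probability at most $d^{-6}$.

On this event, $G(q_{j+1}^-)/G(q_j^-)\in[16/9,9]$ and $G(q_{j+1}^-)\le3/8$. The mean value theorem for $\log G$ and \eqref{eq:double} give $a_j^-\asymp r_g(\tau_j)$ and $g(q_j^-)\asymp\tau_ja_j^-$. This proves $\beta\asymp\hat I$.

The lower half of $\psi$ has second moment at most
$$C\sum_{j,l}a_j^-a_l^-\min\{\tau_j,\tau_l\}=C\sum_{j,l}2^{-|j-l|}\,a_j^-\sqrt{\tau_j}\;a_l^-\sqrt{\tau_l}\le C\hat I .$$
Cauchy--Schwarz gives $(\sum_ja_j^-)^2\le\hat I\sum_j\tau_j^{-1}\le C\hat Im/\ell$. Lastly, $r_g$ is non-increasing on $(0,1/2]$, and the largest $\tau_j$ in the sum exceeds $1/64$. Hence $\int_{\ell/m}^{1/2}r_g^2\le32\sum_j\tau_jr_g(\tau_j)^2\le C\hat I$.
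\end{proof}

\subsection{The upper bound}

The procedure is translation invariant, so we take $\mu=0$. Write $A=\Sigma^{1/2}$. By (A1), the eigenvalues of $\Sigma$ lie in $[1/M,M]$, so $A_{ii}\ge M^{-1/2}$. Since $\sigma_{ii}\ge1/M>\eta$, condition (A2) forces $\sqrt{L/n}\le\eta$.

\begin{lemma}\label{lem:root}
Let $S$ and $S'$ be symmetric and within $1/(2M)$ of $\Sigma$ in the norm $|\cdot|_1$. Then they are positive definite, and $|S^{\pm1/2}|_1\le C$. For $p\in\{1,2,\infty\}$ and any matrix $D$,
$$|S^{1/2}-S'^{1/2}|_p\le C|S-S'|_p,\qquad|[D,A]|_p\le C|[D,\Sigma]|_p .$$
\end{lemma}

\begin{proof}
Positive definiteness follows from $\|\cdot\|_\infty\le|\cdot|_1$. Neumann series give $|(S+tI)^{-1}|_1\le2M$ for all $t\ge0$, and $|(S+tI)^{-1}|_1\le2/t$ for $t\ge2|S|_1$. So this norm is at most $C/(1+t)$. Now apply \eqref{eq:ideal} to $S^{1/2}=SS^{-1/2}$ and to the identities
\begin{align*}
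S^{-1/2}&=\frac1\pi\int_0^\infty t^{-1/2}(S+tI)^{-1}\,dt,\\
S^{1/2}-S'^{1/2}&=\frac1\pi\int_0^\infty t^{1/2}(S+tI)^{-1}(S-S')(S'+tI)^{-1}\,dt,\\
[D,A]&=\frac1\pi\int_0^\infty t^{1/2}(\Sigma+tI)^{-1}[D,\Sigma](\Sigma+tI)^{-1}\,dt.\qedhere
\end{align*}
\end{proof}

We use the following property of soft thresholding: if $|z-y|\le\lambda$, then $s_\lambda(z)$ lies between $0$ and $y$, and it is within $2\lambda$ of $y$.

By (F3), the variables $(X_i-X_i')(X_j-X_j')/2$ have variance at most $C$. By (F4), we can fix $C_0\ge1$ so that, with probability at least $1-d^{-3}$,
\begin{equation}\label{eq:init}
|(S_0-\Sigma)_{ij}|\le\min\{\eps_0,|\sigma_{ij}|\}\qquad\text{for all }i,j.
\end{equation}
Then $|S_0-\Sigma|_1\le C_0\eta$ by (A2). For small $\eta$, Lemma~\ref{lem:root} lets us fix $C_1$ so that
\begin{equation}\label{eq:anchor}
|S_0^{1/2}-A|_\infty\le(C_1-1)\eps_0 .
\end{equation}
Call a pair $(S,\eps)$, with $S$ symmetric and $0<\eps\le\eps_0$, \emph{accurate} if some diagonal matrix $D$ satisfies
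\begin{equation}\label{eq:acc}
\begin{gathered}
|(S-D\Sigma D)_{ij}|\le\min\{\eps,|(D\Sigma D)_{ij}|\}\quad\text{for all }i,j,\\
|[D,\Sigma]|_\infty\le\eps,\qquad|D-I|_\infty\le2C_1\sqrt M\,\eps_0 .
\end{gathered}
\end{equation}
On the event \eqref{eq:init}, the pair $(S_0,\eps_0)$ is accurate with $D=I$.

\begin{lemma}\label{lem:step}
The constants $\theta,K,\eta$ and a constant $C_2$ can be chosen, depending only on $M$, so that the following holds. Assume \eqref{eq:init}, and let $(S,\eps)$ be accurate. Run a refinement step on independent data, with $16\ell\le m\le n$. With probability at least $1-d^{-3}$, its output is accurate and, if $\Psi(\sqrt k\,\eps)\ge C_2kL/m$, the new error bound is $\eps/2$.
\end{lemma}

\begin{proof}
Until the last paragraph of the proof, the constants $C$ and those implicit in $O(\cdot)$ do not depend on $\theta$, $K$ or $\eta$, provided that $\theta$, $1/K$ and $\eta$ are small enough.

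\emph{Step 1: the whitened data.}
The matrices $S-D\Sigma D$ and $[D,\Sigma]$ have at most $k$ non-zero entries in each row and column. Their $|\cdot|_p$ norms are thus at most $k^{1/p}\eps$. By (A1), (A2) and \eqref{eq:acc}, their $|\cdot|_1$ norms are also at most $C\eta$, and so is $|D\Sigma D-\Sigma|_1$.

Let $P=(AD+DA)/2$. This matrix is symmetric with $|P-A|_1\le C\eta$. So it is positive definite, and $|P^2-\Sigma|_1\le C\eta$. Both $AD$ and $DA$ differ from $P$ by $\pm[D,A]/2$, and $(DA)(AD)=D\Sigma D$. Hence $|P^2-D\Sigma D|_p\le C|[D,A]|_p$. Lemma~\ref{lem:root}, applied to $S$ and $P^2$, now gives
$$|S^{1/2}-AD|_p\le C\big(|S-D\Sigma D|_p+|[D,\Sigma]|_p\big).$$
The same bound holds for $S^{-1/2}AD-I$.

Let $\Gamma$ be the diagonal part of $S^{-1/2}AD$, so that $|\Gamma-I|_\infty\le C\eps$. Put $\tilde D=D\Gamma^{-1}$ and $H=S^{-1/2}A\tilde D-I$. Then $H$ has zero diagonal, and
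\begin{equation}\label{eq:H}
|H|_\infty\le C\eps,\qquad|H|_2\le C\sqrt k\,\eps,\qquad|H|_1\le C\eta,\qquad|\tilde D-I|_\infty\le C\eta .
\end{equation}
With $Y=\tilde D^{-1}Z$, we have $U=(I+H)Y$. The coordinates $Y_l$ are independent, centred and log concave, with variances $v_l=1+O(\eta)$.

\emph{Step 2: the scores.}
Fix $i$ and write
$$V_i=Y_i+N_i+h\xi_i,\qquad N_i=\sum_{l\ne i}H_{il}Y_l .$$
By \eqref{eq:H}, the standard deviation of $N_i$ is at most $Ch/K$. The density $g_i$ of $V_i$ is log concave, and Lemma~\ref{lem:conv} gives $r_{g_i}\ge c\min\{r_{f_i},1/h\}$.

Condition on the first $m$ observations, and assume that the conclusions of Lemma~\ref{lem:score} hold for every $i$. Write $\beta_i=\int g_i\,d\psi_i\asymp\hat I_i$. The last bound in that lemma gives
\begin{equation}\label{eq:info}
\hat I_i\ge c\,h^{-2}\big(\Psi(h)-2\ell/m\big).
\end{equation}
If the step stops at item ii, its output is accurate. So suppose that it continues. Since $\eps\le\eps_0$ and $m\le n$, we then have
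\begin{equation}\label{eq:pass}
\sqrt{\hat I_iL/m}\le\hat I_i\,\eps/\sqrt K,\qquad\hat I_i\ge K/C_0^2 .
\end{equation}

\emph{Step 3: expectations.}
Let $l\ne i$. The variable $V_i-H_{il}Y_l$ is independent of $Y_l$ and contains the independent summand $h\xi_i$. Shifting its density by $t$ therefore changes that density by a factor of at most $e^{|t|/h}$. Define $\gamma(t)=\E\psi_i(V_i-H_{il}Y_l+t)$. Since $\psi_i$ is non-decreasing,
$$e^{-|t|/h}\gamma'(0)\le\gamma'(t)\le e^{|t|/h}\gamma'(0),\qquad|\gamma(t)-\gamma(0)-t\gamma'(0)|\le\gamma'(0)\,t^2e^{|t|/h}/h .$$
We have $|H_{il}|/h\le C/K$, and $Y_l$ has exponential moments by (F3). Hence $\beta_i=\E\gamma'(H_{il}Y_l)=\gamma'(0)(1+O(1/K))$, and
$$\Cov(\psi_i(V_i),Y_l)=\E\big[Y_l\,\gamma(H_{il}Y_l)\big]=\beta_iH_{il}\big(v_l+O(1/K)\big).$$
For $l=i$, Cauchy--Schwarz and \eqref{eq:pass} give $|\Cov(\psi_i(V_i),Y_i)|\le C\hat I_i^{1/2}\le C\beta_i/\sqrt K$.

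Now let $j\ne i$ and expand $U_j=Y_j+H_{ji}Y_i+\sum_{l\ne i,j}H_{jl}Y_l$. Since $\sum_l|H_{jl}H_{il}|\le|H|_1|H|_\infty\le C\eta\eps$, we obtain
\begin{equation}\label{eq:mean}
\E\big[\psi_i(V_i)(U_j-U_j')\big]=\beta_i\Big(H_{ij}+O\big((K^{-1/2}+\eta)\eps\big)\Big).
\end{equation}
The derivative of the Laplace density is $-\sign(x)$ times the density. Integration by parts thus gives
\begin{equation}\label{eq:cal}
\E\big[\psi_i(V_i)\,\sign\,\xi_i\big]=h\beta_i .
\end{equation}

\emph{Step 4: variances.}
Write $U_j=H_{ji}Y_i+Q$. Then $(Q,N_i)$ is independent of $(Y_i,\xi_i)$, and $Q$ is centred and log concave with bounded variance. By Lemma~\ref{lem:score},
$$\E\big[\psi_i(V_i)^2H_{ji}^2Y_i^2\big]\le C\eps_0^2\,\hat I_i\,m/\ell\le C\hat I_i .$$
Let $\chi(y)=\E\psi_i(y+h\xi_i)^2$. The shift bound for the Laplace density shows that $\E[\psi_i(V_i)^2\mid Y]$ lies between $e^{-|N_i|/h}\chi(Y_i)$ and $e^{|N_i|/h}\chi(Y_i)$. By independence and (F3),
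$$\E\big[\psi_i(V_i)^2Q^2\big]\le\E\chi(Y_i)\;\E\big[Q^2e^{|N_i|/h}\big]\le C\,\E\chi(Y_i)\le C\,\E\psi_i(V_i)^2\le C\hat I_i .$$
The variable $U_j'$ is independent of $V_i$ and has bounded variance. So the variables in \eqref{eq:mean} and \eqref{eq:cal} have second moments at most $C\hat I_i$.

By (F4) and \eqref{eq:pass}, each median of means is within $C\beta_i\eps/\sqrt K$ of its expectation, except with probability $d^{-6}$. There are $d^2$ of them. Together with Step 2, the total failure probability is at most $d^{-4}+d^{-5}\le d^{-3}$. Using $\eps\le h$ for the denominator of $W_{ij}$, we conclude that
\begin{equation}\label{eq:W}
|W-H|_\infty\le C(K^{-1/2}+\eta)\,\eps\le\theta\eps .
\end{equation}
The last inequality is arranged by choosing $K$ and $\eta$ after $\theta$.

\emph{Step 5: the update.}
By \eqref{eq:W}, the matrix $s_{\theta\eps}(W)$ is entrywise no larger than $H$ in magnitude and is within $2\theta\eps$ of it. Since $A\tilde D=S^{1/2}(I+H)$, we get
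$$|B-A\tilde D|_\infty\le C\theta\eps,\qquad|B|_1\le C,\qquad B_{ii}\ge c .$$
For small $\theta$, \eqref{eq:anchor} shows that $\tilde D^{-1}$ is feasible in item iv. Because $A$ is symmetric, the objective value at $\tilde D^{-1}$ is at most $C\theta\eps$. The constraint and $B_{ii}\ge c$ show that the minimizer satisfies $|\Lambda|_\infty\le C$. With $D'=\tilde D\Lambda$, it follows that
$$|B\Lambda-AD'|_\infty\le C\theta\eps,\qquad|[D',A]|_\infty\le C\theta\eps .$$
Take $\theta$ small enough that the first of these bounds is at most $\eps_0$. The constraint and \eqref{eq:anchor} then give $|A_{ii}D'_{ii}-A_{ii}|\le2C_1\eps_0$. Hence $|D'-I|_\infty\le2C_1\sqrt M\eps_0$.

Next, use $[D',\Sigma]=[D',A]A+A[D',A]$ and $D'\Sigma D'=(AD')^T(AD')$. By \eqref{eq:ideal},
$$|[D',\Sigma]|_\infty\le C\theta\eps,\qquad|\Lambda B^TB\Lambda-D'\Sigma D'|_\infty\le C\theta\eps .$$
Fix $\theta$ so that also $C\theta\le1/4$ here. Soft thresholding at $\eps/4$ then yields \eqref{eq:acc} with $D'$ and $\eps/2$ in place of $D$ and $\eps$.

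Finally, $h^2=K^2k\eps^2$ and $\Psi(h)\ge\Psi(\sqrt k\,\eps)$. By \eqref{eq:info}, the step continues past item ii whenever $\Psi(\sqrt k\,\eps)\ge C_2kL/m$, for a large enough $C_2\ge1$ depending on $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $K_1$ so large that $m_1\ge\max\{16\ell,C_2kL\}$ and $T+1\le\log_2n$ whenever $T\ge1$. Then $T+1\le d$. Apply \eqref{eq:init}, and then apply Lemma~\ref{lem:step} conditionally on the past at each step. With probability at least $1-(T+1)d^{-3}\ge1-d^{-2}$, every iterate $(S_t,\eps_t)$ is accurate and
$$\eps_t\le\max\big\{\eps_{t-1}/2,\ k^{-1/2}\omega(C_2kL/m_t)\big\}.$$
Since $m_t\ge2^{t-T}n/24$, Lemma~\ref{lem:mod} bounds the second term by $C2^{T-t}\delta_*$. Iterating gives
$$\hat\eps\le\max\{2^{-T}\eps_0,\ C\delta_*\}.$$
The definition of $T$ gives $2^{-T}\le2K_1kL/n$, and $kL\le n$ gives $\eps_0\le C_0k^{-1/2}$. So $2^{-T}\eps_0\le C\sqrt kL/n\le C\delta_*$, again by Lemma~\ref{lem:mod}.

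For small $\eta$, the diagonal entries of $D$ in \eqref{eq:acc} lie in $[1/2,2]$. Items i and ii now follow from the first line of \eqref{eq:acc}. The matrix $D\Sigma D$ has correlation matrix $R$, and its diagonal is bounded above and below. Normalizing therefore gives $|\hat R-R|_\infty\le C\hat\eps$. The other two bounds follow because $\hat R-R$ has at most $k$ non-zero entries per row.
\end{proof}

\subsection{The lower bound}

For a density with a jump, the laws corresponding to different matrices $\Sigma$ have different supports, and their Kullback--Leibler divergences can be infinite. We instead compare all of them with one smoothed product measure. Let $\Ent(f)=-\int f\log f$.

\begin{lemma}\label{lem:ent}
Let $Y$ have a log concave density $f$ with variance one, and let $\xi$ be an independent standard Laplace variable. Let $g$ be the density of $Y+h\xi$, where $0<h\le h_0$. Then
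$$\Ent(g)-\Ent(f)\le C\Psi_f(h),$$
where $C$ depends only on $h_0$.
\end{lemma}

\begin{proof}
Let $I(g)=\int(g')^2/g=\int_0^1(J_g')^2$. Concavity of $J_g$ gives $|J_g'|\le r_g$. The density of $h\xi$ has $r\equiv1/h$, so Lemma~\ref{lem:conv} gives $r_g\le\min\{r_f,1/h\}$. Therefore
$$h^2I(g)\le\Psi_f(h).$$

The Laplace kernel satisfies $g-h^2g''=f$ almost everywhere. The function $\log g$ is Lipschitz, and $g$ and $g'$ decay exponentially. We may thus integrate by parts to obtain
$$\Ent(g)-\Ent(f)=\KL(f\|g)-h^2\int g''\log g=\KL(f\|g)+h^2I(g).$$
Log concavity of $g$ gives $g-f=h^2g''\le h^2(g')^2/g$. Hence $\int(f-g)_+=\int(g-f)_+\le h^2I(g)$, and
$$\KL(f\|g)\le\int\frac fg\,(f-g)_+\le\sup(f/g)\;h^2I(g).$$

It remains to bound $f/g$. By symmetry, consider $x$ in the interior of the support with $F(x)\le1/2$. Since $f\le1$, we have $F\le3/4$ on $[x,x+1/4]$. Concavity of $J_f$ then gives $f\ge f(x)/4$ on this interval. So
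$$g(x)\ge\tfrac14f(x)\,\mathrm P(-1/4\le h\xi\le0)\ge cf(x),$$
with $c$ depending only on $h_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All constants in this proof are universal.

\emph{The family.}
Let $k'=k-1$, $b=\lfloor d/(2k')\rfloor$ and $d'=2k'b\ge d/2$. Divide the first $d'$ coordinates into $k'$ left groups and $k'$ right groups, each of size $b$. Between each left group and each right group, place a perfect matching. Let $\mathcal F$ consist of the matrices $I+\delta G$ for all graphs $G$ obtained in this way. Each graph is $k'$-regular on the first $d'$ vertices and has $N=k'^2b=d'k'/2$ edges. We give $G$ the uniform prior.

\emph{Information in one observation.}
Let $\Sigma=I+\delta G$ and $A=\Sigma^{1/2}$. For $i\le d'$, write $X_i=A_{ii}Z_i+N_i$ with $N_i=\sum_{j\ne i}A_{ij}Z_j$. Since $\sum_jA_{ij}^2=1$, we have $0<A_{ii}\le1$. Since $(\sqrt x-1)^2\le(x-1)^2$, we also have
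$$\mathrm{Var}\,N_i\le\big((A-I)^2\big)_{ii}\le\big((\Sigma-I)^2\big)_{ii}\le k\delta^2 .$$
Let $h=C\sqrt k\,\delta$ for a large $C$, and let $\xi$ be an independent standard Laplace variable. By (F3),
$$\E(\pm N_i-t)_+\le\frac h2e^{-t/h}=\E(h\xi-t)_+\qquad\text{for all }t\ge0 .$$
So by (F5), $N_i$ is dominated by $h\xi$ in the convex order.

Let $g$ be the density of $Z_1+h\xi$, and let $\varphi=-\log g$, which is convex and Lipschitz. The map $a\mapsto\E\varphi(aZ_i+h\xi)$ is convex. By Jensen's inequality it is minimized at $a=0$, so it is non-decreasing on $[0,1]$. Therefore
$$\E\varphi(X_i)\le\E\varphi(A_{ii}Z_i+h\xi)\le\E\varphi(Z_i+h\xi)=\Ent(g).$$

Let $P_G$ be the law of $X$, and let $Q=g^{\otimes d'}\otimes f^{\otimes(d-d')}$. The first $d'$ coordinates of $X$ have entropy $d'\Ent(f)+\frac12\log\det\Sigma$. The other coordinates are independent of them and have the same law under $P_G$ and $Q$. Since $\|\delta G\|_\infty\le1/2$, $\mathrm{tr}\,G=0$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we have $\log\det\Sigma\ge-d'k\delta^2$. Also, $h$ is bounded by a universal constant. Lemmas~\ref{lem:ent} and~\ref{lem:mod} now give
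$$\KL(P_G\|Q)\le d'\big(\Ent(g)-\Ent(f)+k\delta^2\big)\le Cd'\,\Psi_f(\sqrt k\,\delta).$$
By (F6), the mutual information $\mathcal I$ between $G$ and the output of any procedure satisfies
\begin{equation}\label{eq:mi}
\mathcal I/N\le C\,\frac nk\,\Psi_f(\sqrt k\,\delta).
\end{equation}

\emph{Counting true positives.}
Let $\hat G$ be the set of selected pairs, and let $\lambda=-\log(\rho+k/d)$. We may assume that $\lambda>0$. A uniform permutation of $b$ objects has density at most $b^b/b!\le e^b$ with respect to a uniform map, whose values are independent. Apply this to each of the $k'^2$ matchings. For any fixed set $\hat G$, it gives
$$\E_G\exp\big(\lambda|\hat G\cap G|\big)\le\exp\big(N+e^\lambda|\hat G|/b\big).$$
Now apply (F6) to the function $\lambda|\hat G\cap G|-N-e^\lambda|\hat G|/b$. Under the joint law of $G$ and the output,
$$\lambda\,\E|\hat G\cap G|\le\mathcal I+N+e^\lambda\,\E|\hat G|/b .$$
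We have $\E|\hat G|\le N+\rho d^2/2\le(\rho+k/d)d^2/2$ and $bN=d'^2/4\ge d^2/16$. The last term above is therefore at most $8N$. Divide by $N$ and use \eqref{eq:mi}. This bounds the average true positive rate over $\mathcal F$, and hence its minimum.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Item i is immediate from Theorem~\ref{thm:upper}. For the other items, use the family $\mathcal F$ with entries of size $\delta_0=c_1\delta_*$, where $c_1<1$ is small and $c<c_1$. Lemma~\ref{lem:mod} and $k\delta_*\le c$ give $L/n\le4c$. For small $c$, it follows that $\mathcal F\subset\mathcal U(k,\delta_0)$. Lemma~\ref{lem:mod} also gives
$$\Psi_f(\sqrt k\,\delta_0)\le16c_1kL/n .$$

Suppose that, for every matrix in $\mathcal F$, a procedure selects at most $2N$ pairs, including at least $3N/4$ true ones, with probability at least $1/2$. Replace its output by the empty set whenever it has more than $2N$ pairs. The new procedure has false positive rate at most $2k/d$ and expected true positive rate at least $3/8$. Theorem~\ref{thm:lower} yields
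$$\tfrac38\log(d^a/3)\le C(1+16c_1\log d),$$
which is false when $c_1$ is small and $d_0$ is large.

Exact recovery with probability at least $1/2$ would give such a procedure, which proves item ii. Selecting the pairs with $|\tilde R_{ij}|>\delta_0/2$ would also give one if, with probability at least $1/2$, either $|\tilde R-R|_\infty<\delta_0/2$ or $\|\tilde R-R\|_2^2\le N\delta_0^2/16$. Indeed, in the latter case at most $N/4$ pairs are misclassified. Since $N\ge dk/8$, item iii follows.
\end{proof}

\section{Standard Results}\label{app:facts}

\begin{enumerate}
\item[(F1)] If $g$ is a log concave density on $\mathbb R$ with distribution function $G$, then $\log G$ is concave, and $J_g$ is positive and concave on $(0,1)$ \cite{B96}.

\item[(F2)] If, in addition, $g$ has variance one, then $\sup g\le1$ \cite{LV} and $J_g(1/2)\ge12^{-1/2}$ \cite{B99}.

\item[(F3)] Linear combinations of independent log concave variables are log concave. There is a universal $c>0$ such that every centred log concave variable $Y$ with variance at most $\sigma^2$ satisfies $\E e^{c|Y|/\sigma}\le2$ \cite{LV}.

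\item[(F4)] Consider independent and identically distributed variables with variance at most $\sigma^2$, divided into $\ell$ groups of size $m'$. With probability at least $1-e^{-\ell/8}$, the median of the group means is within $2\sigma/\sqrt{m'}$ of the expectation \cite{LM}.

\item[(F5)] Let $Y$ and $Y'$ be centred, and suppose that $\E(\pm Y-t)_+\le\E(\pm Y'-t)_+$ for both signs and all $t\ge0$. Then $\E\varphi(Y)\le\E\varphi(Y')$ for every convex Lipschitz function $\varphi$ \cite{SS}.

\item[(F6)] Let $\hat G$ be computed from $n$ independent draws from $P_G$, and let $\mathcal I$ be the mutual information between $G$ and $\hat G$. Then $\mathcal I\le n\max_G\KL(P_G\|Q)$ for every probability measure $Q$ \cite{YB}. By the Donsker--Varadhan inequality, $\E\,u(G,\hat G)\le\mathcal I$ for every bounded function $u$ such that $e^u$ has expectation at most one under the product of the marginal laws.
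\end{enumerate}

\end{document}
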